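\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\elim}{\wh\pi_{\mathrm{E}}}
\newcommand{\match}{\wh\pi_{\mathrm{M}}}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{\Large Near-Optimal Sample Complexity of\\ Nonparametric Semi-Supervised Learning}
\author{Claude}
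\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixture approach to semi-supervised learning, unlabeled data supply $K$ possibly misspecified components, and labeled data are used to match them to the $K$ classes. Dan et al.\ (2018) bounded the number of labels needed in terms of the gap $\Delta$ in expected log-likelihood between the best matching and the runner-up. For balanced classes, within-class variance $\sigma^2$ and error probability $\delta$, their bound is at least of order $K\log(K/\delta)\,(1+\sigma^2/\Delta^2)$. Under the same gap condition, and with finite variances in place of exponential moments, we show that
\[
O\Big(K\log\frac K\delta+\frac{\sigma^2}{\Delta^2}\Big(\log^3K\,\log\log K+\log\frac1\delta\Big)\Big)
\]
labels suffice. For small gaps this saves a factor of $K$, up to logarithms. We prove a lower bound that matches except for the term $\log^3K\log\log K$, and we show that maximum likelihood cannot attain the new rate. The key is a counting theorem for permutations that each win by a margin under similar weights. Our estimator takes exponential time. A second estimator runs in polynomial time and removes a factor $\log K$ from the gap-dependent term of the earlier bound.
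\end{abstract}

\section{Introduction}

Semi-supervised learning (SSL) tries to save labels by first extracting structure from unlabeled data. Such savings require a link between the distribution of the features and the labels, such as the cluster assumption \citep{rigollet,singh} or an identifiable mixture model \citep{cc95,cc96}. We work with the second kind of link. Suppose there are $K$ classes and that the unlabeled data have produced a mixture
\begin{equation}\label{eq:mix}
\sum_{b=1}^K\lambda_bf_b(x).
\end{equation}
The labeled data must then decide which class belongs to which component, that is, they must select one of $K!$ permutations.

\citet{dan} studied this problem when the $f_b$ are nonparametric and may differ from the true class conditionals. Their main result on maximum likelihood (Theorem~4.1 and Corollary~4.5 of the arXiv version) assumes that the correct permutation beats every other one by $\Delta$ in expected log-likelihood. It states that, for balanced classes, the maximum likelihood estimator (MLE) succeeds with probability $1-\delta$ once
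\begin{equation}\label{eq:old}
n\ge K\log(K/\delta)\Big[1+\frac{4}{\inf_b\beta_b^*(\Delta/3)}\Big].
\end{equation}
Here $\beta_b^*$ is a Chernoff rate function for $\log\lambda_bf_b(X)$. The bracket is at least of order $1+\sigma^2/\Delta^2$, where $\sigma^2$ is the within-class variance of the log-likelihoods (Section~\ref{sec:conditions}). To our knowledge, \eqref{eq:old} has not been improved. It leaves three questions.
\begin{itemize}
\item[(a)] \emph{Must the two costs multiply?} Seeing every class takes about $K\log K$ labels, and comparing two fixed permutations takes about $\sigma^2/\Delta^2$. The bound \eqref{eq:old} pays their product. We show that their sum suffices, up to logarithms. This matters even in benign problems: with bounded log-likelihoods, exchanging two classes changes the objective by $O(1/K)$, so the gap is necessarily small.
\item[(b)] \emph{Is maximum likelihood the right estimator?} We show that it can need $K\sigma^2/\Delta^2$ labels, nearly $K$ times the optimum.
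\item[(c)] \emph{Are exponential moments needed?} A misspecified density can have a heavy-tailed logarithm. We need only second moments.
\end{itemize}

Most other work on matching samples to distributions assumes that the model is correct. This includes the multiclass analysis of \citet{ortigosa}, the error exponents of \citet{unnikrishnan} and \citet{shahi}, and the planted matching thresholds of \citet{ding}. Closer to our setting is combinatorial pure exploration, where one seeks the best set under arbitrary noisy weights. The bound of \citet{chen} contains the logarithm of the number of candidates, here $\log K!$, and they show that this is unavoidable for general set systems. \citet{cao} show that the MLE is nearly minimax under uniform sampling when gaps are normalized by Hamming distance, which is a different parameter class from that of \citet{dan}. \citet{katz} replace the union bound by a Gaussian width, and prove that the non-interactive MLE must pay for that width. We borrow from these papers the scheme of eliminating candidates in rounds \citep[see also][]{evendar}. Our elimination rule is different. It discards a candidate that cannot win \emph{by the margin $\Delta$}, even if that candidate has the largest empirical likelihood.

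\paragraph{Contributions}
Theorem~\ref{thm:main} reduces the coefficient of $\sigma^2/\Delta^2$ from $K\log(K/\delta)$ to $\log^3K\log\log K+\log(1/\delta)$. It rests on a counting theorem for permutations (Theorem~\ref{thm:pack}), whose proof uses the theorem of \citet{seymour} on directed cycles. Theorem~\ref{thm:lower} shows that the rate is minimax optimal up to a polylogarithmic factor, and up to a constant when the confidence is high or the gap is not too small. We also give a polynomial-time estimator with coefficient $K+\log(1/\delta)$, and a lower bound of order $K$ on the coefficient for the MLE.

\section{SSL as permutation learning}

Throughout, $K\ge3$ and $0<\delta\le1/8$. We write $[t]=\{1,\dots,t\}$, and $S_K$ is the set of permutations of $[K]$. The letters $c,C$ denote positive absolute constants whose values may change.

\paragraph{Mixing measures and assignments}
As in \citet{dan}, we are given an arbitrary mixing measure $\Lambda$, meaning the weights and densities in \eqref{eq:mix}; see \citet{aragam} for ways to learn one. We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\le n$, with labels in $[K]$ and class proportions $\lambda_k^*=\pr(Y=k)>0$. An assignment $\pi\in S_K$ sends class $k$ to component $\pi(k)$. Its classifier $g_{\Lambda,\pi}$ predicts $\pi^{-1}(b)$ on the region $\mathcal D_b$ where $\lambda_bf_b$ is largest.

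\paragraph{The score matrix and the gap}
Define the scores and their expectations by
\[
U_b(x)=\log\lambda_bf_b(x),\qquad W_{kb}=\E\big[1\{Y=k\}\,U_b(X)\big].
\]
For any $K\times K$ matrix $A$, write $A(\pi)=\sum_kA_{k\pi(k)}$. Then $W(\pi)$ is the expected log-likelihood of $\pi$, and the MLE maximizes its empirical version. For $\Delta>0$, let
\[
\cC_\pi=\big\{A\in\R^{K\times K}:\ A(\pi)\ge A(\rho)+\Delta\ \text{ for all }\rho\ne\pi\big\}.
\]
The \emph{gap condition} is that $W\in\cC_{\pi^*}$, where $\pi^*$ is the assignment to be recovered. This is the condition $\Delta_{\mathrm{MLE}}(\Lambda)\ge\Delta$ of \citet{dan}.

\paragraph{Moment assumptions}
We use either of the following.
\begin{itemize}
\item[(A)] The proportions $\lambda_k^*$ are known, and $\sum_k\lambda_k^*\max_b\Var(U_b(X)\mid Y=k)\le\sigma^2$.
\item[(B)] The proportions may be unknown, and $\E\,U_{\pi(Y)}(X)^2\le\sigma^2$ for every $\pi$.
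\end{itemize}
Assumption (A) with $\lambda_k^*=1/K$ covers the setting of \eqref{eq:old}. Put
\[
N_0=\frac{\log(K/\delta)}{\min_k\lambda_k^*}\quad\text{under (A)},\qquad N_0=0\quad\text{under (B)}.
\]
Our upper bounds do not use the form of $U_b$, so they hold for any scores satisfying these conditions.

\section{Two estimators}\label{sec:est}

Both estimators are built from robust estimates of $W$.

\paragraph{Estimating the score matrix}
Under (A), let $r=\lceil8\log(4K^2/\delta)\rceil$ and set aside a pilot sample of size $\lceil2r/\min_k\lambda_k^*\rceil\le CN_0$. Let $\mu_{kb}$ be a median of $U_b$ over the pilot observations in class $k$, or $0$ if there are none. Under (B), there is no pilot sample and $\mu_{kb}=0$. Let $v=5\sigma^2$, and let $\psi(u)=\sign(u)\log(1+|u|+u^2/2)$ be the influence function of \citet{catoni}. From a fresh batch of $m$ observations, the \emph{estimate at scale $\eps$} is
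\begin{equation}\label{eq:What}
\wh W_{kb}=\lambda_k^*\mu_{kb}+\frac{v}{\eps m}\sum_{i=1}^m1\{Y_i=k\}\,\psi\Big(\frac\eps v\big(U_b(X_i)-\mu_{kb}\big)\Big).
\end{equation}

\paragraph{Margin elimination}
Let $D=C_0\log^2K\log\log K$, where $C_0$ is the constant in Theorem~\ref{thm:pack} below. Let $J=\lceil\log_2K\rceil$ and $\cF_J=S_K$. For $j=J-1,\dots,0$, set
\[
\eps_j=2^{j-2}\Delta,\qquad m_j=\Big\lceil\frac{2v}{\eps_j^2}\Big(4^{j+1}D+\log\frac{2^{j+3}}\delta\Big)\Big\rceil .
\]
Compute the estimate $\wh W^{(j)}$ at scale $\eps_j$ from $m_j$ fresh observations, and retain
\begin{equation}\label{eq:elim}
\cF_j=\Big\{\pi\in\cF_{j+1}:\ \text{some }A\in\cC_\pi\text{ satisfies }\big|A(\rho)-\wh W^{(j)}(\rho)\big|\le\eps_j\text{ for all }\rho\in\cF_{j+1}\Big\}.
\end{equation}
We call such a matrix $A$ a \emph{witness} for $\pi$. The estimator $\elim$ is a member of $\cF_0$, and is arbitrary if $\cF_0$ is empty.

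\paragraph{Robust matching}
Compute a single estimate $\wh W$ at scale $\Delta/2$ from all observations outside the pilot sample. The estimator $\match$ maximizes $\wh W(\pi)$ over $S_K$.

\section{Statistical results}

All proofs are in the appendices.

\subsection{Margin elimination}

\begin{thm}\label{thm:main}
Assume the gap condition and either (A) or (B). Then $\pr(\elim=\pi^*)\ge1-\delta$, provided that
\begin{equation}\label{eq:new}
n\ge C\Big[N_0+\frac{\sigma^2}{\Delta^2}\Big(\log^3K\,\log\log K+\log\frac1\delta\Big)\Big].
\end{equation}
\end{thm}

The true gap need not be known. Given $n$, $\sigma$ and $\delta$, run the estimator with the smallest $\Delta$ allowed by \eqref{eq:new}. The guarantee then holds whenever the true gap satisfies \eqref{eq:new}.

Even under the gap condition, exponentially many permutations can have values within $2\Delta$ of the optimum, and this is why the MLE overfits. The survivors of \eqref{eq:elim} have a stronger property: each has a witness under which it wins by $\Delta$, while no other survivor is far behind. Families with this property are small.

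\begin{thm}\label{thm:pack}
Let $\cS\subseteq S_K$ and $\kappa\ge1$. Suppose that for every $\pi\in\cS$ there is $A_\pi\in\cC_\pi$ with
\[
A_\pi(\pi)-A_\pi(\rho)\le\kappa\Delta\qquad\text{for all }\rho\in\cS.
\]
Then $|\cS|\le\exp(D\kappa^2)$, where $D=C_0\log^2K\log\log K\ge1$ and $C_0$ is an absolute constant.
\end{thm}

Estimating $\exp(4D\kappa^2)$ values to accuracy $\kappa\Delta/4$ takes $O(D\sigma^2/\Delta^2)$ observations, whatever the value of $\kappa$. Each round therefore halves $\kappa$ at the same price, and there are $O(\log K)$ rounds.

\subsection{Robust matching and maximum likelihood}

A simpler count, of the directed cycles of each length, already improves on \eqref{eq:old}.

\begin{thm}\label{thm:match}
Assume the gap condition and either (A) or (B). Then $\pr(\match=\pi^*)\ge1-\delta$, provided that
\[
n\ge C\Big[N_0+\frac{\sigma^2}{\Delta^2}\Big(K+\log\frac1\delta\Big)\Big].
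\]
\end{thm}

For $\sigma,\Delta>0$, let $\mathcal P(K,\sigma,\Delta)$ be the class of pairs $(\Lambda,\pr)$ that have balanced classes and satisfy (A) and the gap condition. On this class the MLE must pay the factor $K$.

\begin{prop}\label{prop:mle}
Let $K\ge4$ be even. There is a member of $\mathcal P(K,\sigma,\Delta)$ on which the MLE fails with probability at least $1-e^{-K/64}$ whenever
\[
\frac K2\le n\le\frac{K\sigma^2}{128\,\Delta^2}.
\]
\end{prop}

\subsection{Sample complexity}

Let $n^*$ be the least $n$ for which some estimator has error probability at most $\delta$ throughout $\mathcal P(K,\sigma,\Delta)$. The estimator may depend on $\Lambda$, $\sigma$, $\Delta$ and $\delta$.

\begin{thm}\label{thm:lower}
We have
\[
c\Big[K\log\frac K\delta+\frac{\sigma^2}{\Delta^2}\log\frac1\delta\Big]\le n^*\le C\Big[K\log\frac K\delta+\frac{\sigma^2}{\Delta^2}\Big(\log^3K\,\log\log K+\log\frac1\delta\Big)\Big].
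\]
If $\Delta\le\sigma/K$, the lower bound holds even when the density of $X$ is known to equal \eqref{eq:mix}.
\end{thm}

The two sides agree up to an absolute constant if $\log(1/\delta)\ge\log^3K\log\log K$, and also if $\sigma^2/\Delta^2\le K/(\log^2K\log\log K)$. We do not know whether the polylogarithmic term is needed in the remaining range. As an example, take $\sigma\asymp1$, $\Delta\asymp1/K$ and fixed $\delta$. Then \eqref{eq:old} asks for at least order $K^3\log K$ labels, whereas $n^*$ is $K^2$ up to logarithms.

\paragraph{Coupon collecting}
\citet{dan} deduce from \eqref{eq:old} that $O(K\log K)$ labels suffice when the gap is of constant order. For fixed $\sigma$ and $\delta$, Theorem~\ref{thm:lower} extends this conclusion to all $\Delta\gtrsim K^{-1/2}\log K\sqrt{\log\log K}$, and shows that it fails for $\Delta=o((K\log K)^{-1/2})$. The critical gap for the coupon collector rate is therefore $K^{-1/2}$, up to logarithms.

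\paragraph{Majority vote}
\citet{dan} also give a bound of order $K\log(K/\delta)/\gamma^2$ for majority vote. There the regions $\mathcal D_b$ are equally likely, and within each region the correct label leads every other label by $\gamma$ in conditional probability. A standard argument shows that under this hypothesis the two costs do multiply, so only their likelihood bound can be improved in order.

\begin{prop}\label{prop:mv}
Let $K$ be even and $0<\gamma\le1/2$. An estimator with error probability at most $\delta$ under the majority vote hypothesis needs $n\ge\frac{K}{4\gamma^2}\log\frac{K}{16\delta}$.
\end{prop}

\subsection{Classification error}

The excess risk bound of \citet[Theorem~4.7]{dan} is conditional on recovering $\pi^*$, so it can be combined with either of our estimators. One can also target accuracy directly. With the scores $U_b=1\{x\in\mathcal D_b\}$, we have $W(\pi)=\pr(g_{\Lambda,\pi}(X)=Y)$, and (B) holds with $\sigma=1$. Theorem~\ref{thm:main} then gives the following.

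\begin{cor}
For any $\Lambda$ and any distribution of $(X,Y)$, suppose that one of the $K!$ classifiers $g_{\Lambda,\pi}$ is more accurate than all the others by at least $\Delta$. Then it can be identified with probability at least $1-\delta$ from $C\Delta^{-2}(\log^3K\log\log K+\log(1/\delta))$ labels.
\end{cor}

\subsection{Discussion of conditions}\label{sec:conditions}

The proof of \eqref{eq:old} applies Chernoff bounds, in both directions, to centered within-class averages. We therefore read $\beta_b(s)$ as an upper bound on
\[
\log\E\big[\exp\{\pm s(U_b-\E[U_b\mid Y])\}\,\big|\,Y=k\big]
\]
for both signs and all $k$, with $\beta_b^*$ its convex conjugate. Let $\sigma^2$ be the largest within-class variance, attained by the score $U_b$. Since $u\mapsto\cosh\sqrt u$ is convex, Jensen's inequality gives $\beta_b(s)\ge\log\cosh(s\sigma)$. Hence $\beta_b^*(t)\le t^2/\sigma^2$ for $0\le t\le\sigma$. Treating $\Delta\le3\sigma$ and $\Delta>3\sigma$ separately, the right side of \eqref{eq:old} is at least
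\[
\tfrac9{10}\,K\log(K/\delta)\,(1+\sigma^2/\Delta^2).
\]
Assumption (A) holds with this $\sigma$, so \eqref{eq:new} never exceeds \eqref{eq:old} by more than an absolute constant factor.

A bound in terms of within-class fluctuations alone requires known class proportions. Indeed, suppose that all components and class conditionals are the same uniform density and that the weights $\lambda_b$ are distinct. The scores are then constant, but $\pi^*$ sorts the classes by frequency, which can take arbitrarily many labels. This is why (B) uses uncentered moments.

\section{Algorithms}

Once the scores are evaluated, the medians and the matrix \eqref{eq:What} take $O(nK+K^2)$ operations. The Hungarian algorithm \citep{kuhn} then finds $\match$ in $O(K^3)$ operations. Thus Theorem~\ref{thm:match} has the same order of computational cost as the MLE.

For margin elimination, finding a witness is a linear feasibility problem with $K^2$ variables and at most $3\cdot K!$ constraints, and each round solves at most $K!$ such problems. Theorem~\ref{thm:main} is therefore a statement about information. Whether its rate can be attained in polynomial time is open.

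\appendix

\section{Proofs}

Let $\cyc(\pi,\rho)$ be the number of cycles of $\pi^{-1}\rho$ other than fixed points. It is unchanged when the classes or the components are renumbered.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first bound the sizes of the lists, for every outcome of the data. We have $|\cF_J|=K!\le\exp(4^JD)$. Let $j<J$, and let $\pi\ne\rho$ be members of $\cF_j$ with witnesses $A_\pi$ and $A_\rho$. Both witnesses are within $\eps_j$ of $\wh W^{(j)}$ when evaluated at $\pi$ or at $\rho$. Therefore
\[
\Delta\le A_\pi(\pi)-A_\pi(\rho)\le A_\rho(\pi)-A_\rho(\rho)+4\eps_j\le(2^j-1)\Delta.
\]
Theorem~\ref{thm:pack} with $\kappa=2^j$ gives $|\cF_j|\le\exp(4^jD)$. For $j=0$ the display is contradictory, so $|\cF_0|\le1$.

Now fix a pilot sample in the event of Lemma~\ref{lem:conc}, which has probability at least $1-\delta/2$. The list $\cF_{j+1}$ is independent of the batch used for $\wh W^{(j)}$. Conditioning on the list and taking a union bound,
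\[
\pr\Big(\exists\rho\in\cF_{j+1}:\ |\wh W^{(j)}(\rho)-W(\rho)|>\eps_j\Big)\le2\exp\Big(4^{j+1}D-\frac{m_j\eps_j^2}{2v}\Big)\le\frac{\delta}{2^{j+2}}.
\]
These probabilities sum to at most $\delta/2$. If none of the events occurs, $W$ is a witness for $\pi^*$ in every round, and so $\cF_0=\{\pi^*\}$.

Finally, the number of observations used after the pilot sample is
\[
\sum_{j<J}m_j\le J+\frac{32v}{\Delta^2}\sum_{j<J}\Big(4D+4^{-j}\log\frac{2^{j+3}}\delta\Big)\le J+\frac{C\sigma^2}{\Delta^2}\Big(DJ+\log\frac1\delta\Big).
\]
Under (A), the first term $J$ is at most $CN_0$. Under (B), we have $|W(\pi)|\le\sigma$ for all $\pi$, so $\Delta\le2\sigma$ and $J$ is absorbed by the second term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pack}}

\begin{proof}
Take $C_0$ large enough that $D\ge1$ for all $K\ge3$. Since $K!\le\exp(K^2)$, we may assume that $\kappa\le K$ and that $\cS$ is nonempty. For $\pi,\rho\in\cS$, Lemma~\ref{lem:length} gives
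\[
\Delta\cyc(\pi,\rho)\le A_\pi(\pi)-A_\pi(\rho)\le\kappa\Delta,
\]
so $\cyc(\pi,\rho)\le q:=\lfloor\kappa\rfloor$. Apply Lemma~\ref{lem:order} to any one $\pi\in\cS$ and its matrix $A_\pi$. After renumbering, there are an integer $1\le w\le C\kappa\log K\log\log K$ and a subfamily $\cG$ with $|\cG|\ge|\cS|/2$, each member of which has at most $w$ indices with $\rho(k)<k$. Lemma~\ref{lem:count} now yields
\[
\log|\cS|\le\log2+8q(w+1)\log(K+1)\le C_0\kappa^2\log^2K\log\log K.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

We count cycles by cutting them into short pieces. A related device for undirected graphs appears in \citet{fenner}.

\begin{proof}
Take the arc lengths of Lemma~\ref{lem:length} for $W\in\cC_{\pi^*}$. We claim that, for each integer $u\ge1$, at most $(2u+3)^K\le5^{uK}$ directed cycles have length less than $u+1$.

Traverse such a cycle from its smallest vertex. Give each of its vertices the colour $\lfloor2d\rfloor$, where $d$ is the length travelled to reach it, and give one further colour to the vertices off the cycle. At most $2u+3$ colours are available, and they are nondecreasing along the traversal. If two distinct cycles had the same colouring, they would visit some two vertices $j,k$ of equal colour in opposite orders. There would then be walks from $j$ to $k$ and from $k$ to $j$, each of length less than $1/2$. This contradicts Lemma~\ref{lem:length} and proves the claim.

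The difference $\wh W(\rho)-\wh W(\pi^*)$ is a sum over the cycles of $(\pi^*)^{-1}\rho$. Hence if $\match\ne\pi^*$, then $\wh W(\rho)\ge\wh W(\pi^*)$ for some $\rho$ that differs from $\pi^*$ by a single cycle. If that cycle has length in $[u,u+1)$, then $W(\rho)$ is overestimated or $W(\pi^*)$ is underestimated by at least $u\Delta/2$. Let $m$ be the batch size. On the event of Lemma~\ref{lem:conc}, the conditional error probability is thus at most
\[
2\sum_{u\ge1}\Big(5^K\exp\Big(-\frac{m\Delta^2}{8v}\Big)\Big)^u .
\]
This is at most $\delta/2$ once $m\ge8v\Delta^{-2}(K\log5+\log(8/\delta))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mle}}\label{app:mle}

Our examples live on finite sets of cells, which may be identified with disjoint unit intervals in $\R$. Here and in the next proof, we specify functions $V_b$ and take $\lambda_b=1/K$ and $f_b\propto e^{V_b}$. In every case the normalizing constant does not depend on $b$. Gaps, variances and likelihood comparisons can therefore be computed with $V_b$ in place of $U_b$.

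\begin{proof}
Let $L=K/2$. Index classes and components by $(j,s)\in\Z_L\times\{\pm1\}$, and call $j$ the layer. Class $(j,s)$ is uniform on the two cells $(j,s,e)$, $e=\pm1$. On the cell $(j,s,e)$, set
\[
V_{(j,s)}=0,\qquad V_{(j+1,s')}=\sigma s'e-2\Delta\quad(s'=\pm1),\qquad V_b=-K\Delta\quad\text{for all other }b.
\]
The variances are at most $\sigma^2$, and the corresponding entries of $W$ are $0$, $-\Delta/L$ and $-\Delta$. A permutation other than the identity uses an entry of the third kind or at least $L$ entries of the second kind. So the gap condition holds, with $\pi^*$ the identity.

Let $T_j$ be the sum of $se$ over the observations in layer $j$. Define $\rho(j,s)=(j+1,s\xi_j)$, where $\xi_j\in\{\pm1\}$ satisfies $\xi_jT_j=|T_j|$. The total log-likelihood of $\rho$ exceeds that of $\pi^*$ by
\begin{equation}\label{eq:excess}
\sigma\sum_j|T_j|-2\Delta n.
\end{equation}
With $u=n/L\ge1$, we have $\E T_j^2=u$ and $\E T_j^4\le u+3u^2\le4u^2$. H\"older's inequality gives $\E|T_j|\ge\sqrt u/2$, so $\E\sum_j|T_j|\ge\sqrt{nL}/2$. Changing one observation changes the sum by at most $2$. By the bounded differences inequality, $\sum_j|T_j|>\sqrt{nL}/4$ with probability at least $1-e^{-L/32}$. On this event, \eqref{eq:excess} is positive whenever $n\le L\sigma^2/(64\Delta^2)$.
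\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the inequality $1-x\ge e^{-2x}$ for $0\le x\le2/3$. We also use Le Cam's two-point bound in the following form: given $n$ independent signs, any test of mean $\theta$ against mean $-\theta$ has average error at least $\frac14(1-\theta^2)^n$. This holds because the Hellinger affinity of one observation is $\sqrt{1-\theta^2}$.

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. It suffices to prove the two terms of the lower bound separately. We keep the conventions of Appendix~\ref{app:mle}.

\emph{The first term.} Take cells $j\in[K]$ and $V_b(j)=K\Delta\,1\{j=b\}$, and place class $k$ on the cell $\pi^*(k)$. The variances vanish and the gap is $2\Delta$. Draw $\pi^*$ uniformly, and let $Z$ be the number of classes absent from the sample. Given the data, $\pi^*$ is uniform on $Z!$ permutations, so $\pr(Z\ge2)\le2\delta$ for any successful estimator. Since $\pr(Z\ge2)\ge(1-2/K)^n\ge e^{-4n/K}$, we get $n\ge\frac K4\log\frac1{2\delta}$.

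Suppose next that $K\ge16$ and $n\le\frac K4\log K$. Then $\E Z=K(1-1/K)^n\ge\sqrt K\ge4$. The events that different classes are absent are negatively correlated, so $\Var Z\le\E Z$. Chebyshev's inequality gives $\pr(Z\ge2)\ge5/9>2\delta$, a contradiction. Together the two bounds show that $n^*\ge cK\log(K/\delta)$.

\emph{The second term.} We may assume $\Delta\le\sigma$, since otherwise the first term dominates. Put $\theta=\Delta/(2\sigma)$. Take cells $(j,e)\in\Z_K\times\{\pm1\}$, with
\[
V_j(j,e)=\sigma e,\qquad V_{j+1}(j,e)=-\sigma e,\qquad V_b(j,e)=-K\Delta\quad\text{for all other }b.
\]
Under $\pr_\pm$, class $k$ falls in the cell $(k,e)$, where $\E e=\pm\theta$. The identity has value $\pm\Delta/2$, and the shift $k\mapsto k+1$ has value $\mp\Delta/2$. Any other permutation uses an entry of $W$ equal to $-\Delta$, so its value is at most $-\Delta/2$. Thus both distributions belong to the class, and they have different targets. Only the signs $e$ distinguish them, so $\delta\ge\frac14(1-\theta^2)^n$. This gives $n\ge2\sigma^2\Delta^{-2}\log\frac1{4\delta}$.

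\emph{A known marginal.} In the first construction, the law of $X$ and the mixture \eqref{eq:mix} are both uniform. When $\Delta\le\sigma/K$, we can arrange the same for the second term. Take cells $j\in\Z_K$ and $V_b(j)=2\sigma\,1\{j=b\}$. Class $k$ falls in the cell $k$ with probability $(1\pm\theta)/2$, and in the cell $k+1$ otherwise. The variances are at most $\sigma^2$. The values of the identity and the shift differ by $2\sigma\theta=\Delta$, and every other permutation trails the better of them by at least $\sigma/K\ge\Delta$. The same two-point bound applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mv}}

\begin{proof}
Index cells, classes and components by $(j,s)\in[K/2]\times\{\pm1\}$. Component $(j,s)$ has weight $1/K$, with mass $(1+\gamma)/2$ on the cell $(j,s)$ and the rest on $(j,-s)$. Class $k$ has density $f_{\pi^*(k)}$, where $\pi^*$ swaps each pair independently with probability $1/2$. The majority vote hypothesis holds for every such $\pi^*$.

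Given the numbers $n_j$ of observations in the pairs, recovering $\pi^*$ amounts to $K/2$ independent two-point tests. By Le Cam's bound and convexity, the probability of success is at most
\[
\prod_j\Big(1-\tfrac14(1-\gamma^2)^{n_j}\Big)\le\exp\Big(-\frac K8\,e^{-4n\gamma^2/K}\Big).
\]
This must be at least $1-\delta\ge e^{-2\delta}$, which gives the claim.
\end{proof}

\section{Additional lemmas}

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Assume (A) or (B). With probability at least $1-\delta/2$, the pilot sample has the following property. For every $m$, every $\pi$, all $t\ge\eps>0$ and either sign, the estimate \eqref{eq:What} satisfies
\[
\pr\big(\pm(\wh W(\pi)-W(\pi))\ge t\ \big|\ \text{pilot}\big)\le\exp\Big(-\frac{m\eps t}{2v}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_\pi=U_{\pi(Y)}(X)-\mu_{Y\pi(Y)}$ for a fresh pair $(X,Y)$. We first show that, with the stated probability, $\E[Z_\pi^2\mid\text{pilot}]\le v$ for all $\pi$. Under (B) this is immediate.

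Under (A), a Chernoff bound shows that every class has at least $r$ pilot observations, except with probability $Ke^{-r/4}$. Condition on labels with this property. By Chebyshev's inequality, each value of $U_b$ in class $k$ is within two standard deviations of its class mean with probability at least $3/4$. By Hoeffding's inequality, the median $\mu_{kb}$ is in the same interval except with probability $e^{-r/8}$. The total failure probability is at most $Ke^{-r/4}+K^2e^{-r/8}\le\delta/2$. Outside this event, adding variance and squared bias in each class gives $\E[Z_\pi^2\mid\text{pilot}]\le5\sigma^2=v$.

Fix such a pilot sample and put $a=\eps/v$. For independent copies $Z_{\pi,i}$ of $Z_\pi$,
\[
\wh W(\pi)-W(\pi)=\frac1{am}\sum_{i=1}^m\psi(aZ_{\pi,i})-\E Z_\pi.
\]
Since $(1+u+u^2/2)(1-u+u^2/2)\ge1$, we have $e^{\pm\psi(u)}\le1\pm u+u^2/2$ for all real $u$. Hence $\E e^{\pm\psi(aZ_\pi)}\le\exp(\pm a\E Z_\pi+a^2v/2)$. Markov's inequality bounds the required probability by $\exp(-mat+ma^2v/2)$, which is at most $\exp(-m\eps t/(2v))$ for $t\ge\eps$.
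\end{proof}

\subsection{Arc lengths}

The next lemma is the usual reduced-cost description of an optimal assignment.

\begin{lemma}\label{lem:length}
Let $A\in\cC_\pi$. There are lengths $\ell_{jk}\ge0$ on the arcs $j\to k$ $(j\ne k)$ of the complete digraph on $[K]$ such that, for every $\tau\in S_K$,
\begin{equation}\label{eq:length}
A(\pi)-A(\pi\tau)=\Delta\sum_{j:\,\tau(j)\ne j}\ell_{j\tau(j)}.
\end{equation}
Every closed walk with at least one arc has length at least $1$. In particular, $A(\pi)-A(\rho)\ge\Delta\cyc(\pi,\rho)$ for all $\rho$.
\end{lemma}

\begin{proof}
The numbers $\ell^0_{jk}=(A_{j\pi(j)}-A_{j\pi(k)})/\Delta$ satisfy \eqref{eq:length}. Taking $\tau$ to be a single cycle shows that every directed cycle has $\ell^0$-length at least $1$. The shortest-path distances $p_k$ from vertex $1$ are therefore well defined, and $\ell_{jk}=\ell^0_{jk}+p_j-p_k$ is nonnegative. This change preserves the length of every cycle, and hence preserves \eqref{eq:length}. Finally, every closed walk with at least one arc contains a directed cycle.
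\end{proof}

\subsection{A common ordering}

A fractional cycle packing in a digraph assigns nonnegative weights to its directed cycles so that the cycles through any vertex have total weight at most $1$. Its value is the sum of the weights. We use the following theorem of \citet{seymour}; see also \citet{even}.
\begin{quote}
\emph{Let $\nu\ge3$. If every fractional cycle packing in a digraph has value at most $\nu$, then some set of at most $C\nu\log\nu\log\log\nu$ vertices meets every directed cycle.}
\end{quote}

\begin{lemma}\label{lem:order}
Let $A\in\cC_\pi$ and $1\le\kappa\le K$. Let $\cS\subseteq S_K$ be nonempty, with $A(\pi)-A(\rho)\le\kappa\Delta$ for all $\rho\in\cS$. Then the classes and the components can be renumbered so that at least half of the members of $\cS$ satisfy
\[
|\{k:\rho(k)<k\}|\le C\kappa\log K\log\log K.
\]
\end{lemma}

\begin{proof}
Renumber the components so that $\pi$ is the identity, and take the lengths of Lemma~\ref{lem:length}. For $j\ne k$, let $x_{jk}$ be the fraction of $\rho\in\cS$ with $\rho(j)=k$. Averaging \eqref{eq:length} over $\cS$ gives $\sum_{j\ne k}x_{jk}\ell_{jk}\le\kappa$. Form a directed multigraph $G$ on $[K]$ with $\lfloor K^2x_{jk}\rfloor$ copies of the arc $j\to k$. The total length of its arcs is at most $\nu:=K^2\kappa\in[9,K^3]$.

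Consider the line digraph of $G$. Its vertices are the arcs of $G$, and $e$ points to $e'$ when the head of $e$ is the tail of $e'$. Each of its directed cycles $Q$ is a closed walk in $G$, so has length at least $1$. Any fractional cycle packing $(y_Q)$ therefore satisfies
\[
\sum_Qy_Q\le\sum_Qy_Q\sum_{e\in Q}\ell_e\le\sum_{e\in G}\ell_e\le\nu.
\]
By Seymour's theorem, $G$ becomes acyclic after deleting a set $F$ of at most $CK^2\kappa\log K\log\log K$ arcs.

Renumber classes and components together, following a topological order of $G-F$. Every copy of an arc $j\to k$ with $k<j$ then belongs to $F$. Consequently
\[
\sum_{k<j}x_{jk}\le\sum_{k<j}\frac{\lfloor K^2x_{jk}\rfloor+1}{K^2}\le\frac{|F|}{K^2}+1\le C\kappa\log K\log\log K.
\]
The left side is the average of $|\{j:\rho(j)<j\}|$ over $\rho\in\cS$. Markov's inequality completes the proof.
\end{proof}

\subsection{Counting permutations that differ in few cycles}

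\begin{lemma}\label{lem:count}
Let $w,q\ge1$ be integers and $\cG\subseteq S_K$. Suppose that $|\{k:\rho(k)<k\}|\le w$ and $\cyc(\rho,\rho')\le q$ for all $\rho,\rho'\in\cG$. Then $|\cG|\le(K+1)^{8q(w+1)}$.
\end{lemma}

\begin{proof}
Let $M=|\cG|$, which we may assume exceeds $1$, and put $T=M^{1/(2q)}$. For $\rho\in\cG$ and $0\le t\le K$, let $N_\rho(t)$ be the number of members of $\cG$ that agree with $\rho$ on $[t]$. This is nonincreasing in $t$, with $N_\rho(0)=M$ and $N_\rho(K)=1$. For $i=0,\dots,2q$, define
\[
t_i(\rho)=\min\{t:N_\rho(t)\le T^{2q-i}\},
\]
so that $0=t_0\le t_1\le\dots\le t_{2q}$. The \emph{signature} of $\rho$ is the list of pairs $(t_i,\rho([t_i]))$ for $i=1,\dots,2q$. Here $\rho([t])$ is the image of $[t]$, as an unordered set.

\emph{There are few signatures.} Each element of $[t]\setminus\rho([t])$ equals $\rho(k)$ for some $k>t\ge\rho(k)$, so this set has at most $w$ elements. The set $\rho([t])\setminus[t]$ has the same size. Given $t$, there are thus at most $(K+1)^{2w}$ possibilities for $\rho([t])$. The number of signatures is at most $(K+1)^{2q(2w+1)}$.

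\emph{Members with the same signature agree on half of their blocks.} Let $\cH\subseteq\cG$ consist of all members with one given signature, and fix $\rho_0\in\cH$. Consider the $2q$ blocks $B_i=[t_i]\setminus[t_{i-1}]$. Every $\rho\in\cH$ has $\rho(B_i)=\rho_0(B_i)$, so $\rho_0^{-1}\rho$ maps each block onto itself. Each block on which $\rho$ and $\rho_0$ differ contains a nontrivial cycle of $\rho_0^{-1}\rho$. Hence they differ on at most $q$ blocks.

\emph{Each block admits few choices.} Suppose that $B_i$ is nonempty and that the restriction of $\rho\in\cH$ to $[t_{i-1}]$ is given. At most $T^{2q-i+1}$ members of $\cG$ share this restriction. By minimality of $t_i$, each possible restriction of $\rho$ to $[t_i-1]$ is shared by more than $T^{2q-i}$ of those members. There are therefore fewer than $T$ such restrictions. Allowing $K$ values for $\rho(t_i)$, there are at most $TK$ possibilities for $\rho$ on $B_i$.

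To specify $\rho\in\cH$, first choose the set of blocks on which it differs from $\rho_0$, in at most $4^q$ ways. Then reveal the blocks from left to right, in at most $(TK)^q$ ways. This determines $\rho$, because $N_\rho(t_{2q})=1$. Thus $|\cH|\le(4K)^q\sqrt M$. Summing over signatures and using $4K\le(K+1)^2$, we obtain
\[
M\le(K+1)^{2q(2w+1)}(K+1)^{2q}\sqrt M=(K+1)^{4q(w+1)}\sqrt M.
\]
Dividing by $\sqrt M$ and squaring proves the lemma.
\end{proof}

\end{document}
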